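\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KS}{\mathsf{H}}
\newcommand{\Htop}{H_{\mathrm{top}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Entropy Law For Tracking Slowly Moving Targets\\ From Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of tracking the zero of a vector field $h(\cdot,y)$ from one noisy evaluation per step, when the hidden parameter $y$ follows a bounded orbit of an autonomous differential equation at speed $v$. The known bounds for constant stepsize stochastic approximation give a mean square error of order $v^{2/3}$. We find the best long run error, with its constant. Suppose that $h$ is continuous, points inward on the boundary of a known compact convex set and has a unique zero there, and that the path of this zero determines the hidden state. For Gaussian noise of variance $\sigma^2$ per coordinate, the least long run average of $\nm{h(x_n,y_n)}^2$ is then $(2+o(1))\sigma^2vH$ as $v\downarrow0$. Here $H$ is the Kolmogorov--Sinai entropy for a typical orbit of an ergodic measure, and the topological entropy for the worst orbit. A single tracker attains this value. It knows only the convex set and a bound on the size of the measurements, and it needs no monotonicity or stability of $h$. Its guarantee extends to martingale noise with bounded conditional third moments. If the entropy is zero, its long run average error is zero at every speed. The tracker is not computationally efficient, and we give no rate for its transient.
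\end{abstract}

\section{Introduction}

\subsection{Background}

The Robbins--Monro scheme \cite{RM} finds a zero of a function from noisy evaluations. When the zero moves, the usual remedy is to keep the stepsize constant:
\begin{equation}\label{SA}
x_{n+1}=x_n+a\,[h(x_n,y_n)+M_{n+1}],\qquad n\ge0.
\end{equation}
Kumar, Borkar and Shetty \cite{KBS} analyze (\ref{SA}) for a parameter $y_n=y(n)$ that stays bounded and obeys
\begin{equation}\label{slow}
\dot y(t)=v\,\gamma(y(t)),
\end{equation}
where $v=a\epsilon$ in their notation. They assume exponential stability of the equation of variation. Apart from a decaying initial term, they bound the root mean square distance from $x_n$ to the zero by $O(v/a+\sqrt a)$, for all $n$. The best choice of $a$ gives a mean square error of order $v^{2/3}$.

This bound uses (\ref{slow}) only through the speed of the target. But (\ref{slow}) also says that the target repeats its behaviour whenever it returns to the same state, and a bounded orbit has to keep returning close to earlier states. A tracker that runs for a long time could profit from this, even if it has been told neither $\gamma$ nor $h$. We ask how small the error can then be made, and which property of the target limits it.

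Under the assumptions of Section \ref{sec:problem}, the answer is the rate at which the target produces information. In Gaussian noise and for small $v$,
\[
\text{least long run average of }\nm{h(x_n,y_n)}^2\ \sim\ 2\sigma^2\times(\text{entropy of the target per step}).
\]
The dimension, the Jacobian of $h$ and the size of the orbit do not appear. The value is the same whether the model is known or not.

\subsection{Comparison with Prior Art}

Most of the tracking literature constrains only the speed or the total variation of the target, and assumes strong convexity or contraction. See \cite{BR} for the classical theory and \cite{BGZ,CDH,Kh} for finite time results. For such classes the order $v^{2/3}$ cannot be improved in general; a recent matching lower bound for scalar Gaussian models is in \cite{Kh}.

Other work uses a model of the motion. Hall and Willett \cite{HW} prove regret bounds for online convex programming relative to given dynamical models. Bianchin and Van Scoy \cite{BV} show, in a noise-free setting, that exact tracking requires an internal model of the target. Tripathi, Pasqualetti and Raissi \cite{TPR} identify unknown linear dynamics from noisy gradients. None of these works determines the optimal error for a nonlinear target.

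Entropy is known to govern related problems. Kawan and Y\"uksel \cite{KY} relate it to the channel capacity needed to estimate the state of a known system, when an encoder sees that state. McGoff and Nobel \cite{MN} prove consistency of offline fitting for families of dynamical models with zero entropy. Closest to our formula is Duncan's identity \cite{Du}: for a signal in white Gaussian noise, the causal mean square error equals $2\sigma^2$ times the mutual information rate. See \cite{VW,WLH} for developments. For $h(x,y)=y-x$ with a known law of the target, this identity already suggests the value $2\sigma^2vH$, and we do not claim that heuristic as new. In our problem the tracker has no model and no likelihood, and its measurements depend on its own position through an unknown nonlinear map. To our knowledge, neither the exact value nor an order $v$ guarantee has been published in this setting.

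Several tools are borrowed. Choosing a point by a fixed point theorem so that no gambler can profit is the defensive forecasting method \cite{VNTS}; see also \cite{FH}. The product form of the weights is as in \cite{CMS}. Lemma \ref{lem:oracle} is a bound of minimum description length type \cite{BC}. Lemma \ref{lem:code} is a version of Brudno's bound on orbit complexity \cite{Br}, and the counting argument in Lemma \ref{lem:lower} follows Katok \cite{Ka}.

\subsection{Our contributions}

The results are Theorems \ref{thm:main} and \ref{thm:all} and Corollary \ref{cor:value}. All of them assume that $h$ is continuous and inward pointing, and that the noise is a martingale difference sequence with bounded conditional third moments.

\begin{enumerate}
\item \emph{The exact constant.} If the zero is unique and its path determines the state, one tracker has long run mean square residual at most $2\sigma^2vH+o(v)$ on every orbit, where $H$ is the entropy of that orbit. It does not know $h$, $\gamma$, $v$, $\sigma$ or the dimension of $y$. The zero may even be a repelling equilibrium of $\dot x=h(x,y)$.

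\item \emph{A matching converse.} Under the same assumptions and in Gaussian noise, no tracker does better to first order in $v$ on typical orbits of an ergodic measure, even if it knows the whole model. The converse holds almost surely.

\item \emph{A bound at every speed.} Without uniqueness or observability, the long run residual is still at most a constant times $vH$. There is also a non-asymptotic version, in terms of the topological entropy, that holds on all time windows at once. Periodic, quasi-periodic and planar targets are tracked with zero long run average residual, with no separation of time scales.

\item \emph{The error at individual times.} In the setting of item 2, with a stationary ergodic target, the same law holds for $\limsup_n\E\nm{h(x_n,y_n)}^2$ in place of the time average. It is attained by randomly restarting the tracker.
\end{enumerate}

The main difficulty lies in the constant. A tracker without a likelihood can convert small residuals into information at the Gaussian rate, but our argument loses a constant factor on large residuals. We show in Lemma \ref{lem:large} that large residuals are exponentially rare in $1/v$. The reason is that a coarse forecast of the field can be read off the tracker's own recent positions, at almost no cost in description length.

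These are results on what is statistically possible. The tracker mixes countably many strategies, and we do not bound the time it needs to approach its long run performance.

\subsection{Organization}

Section 2 sets up the problem and defines the tracker. Section 3 proves the error bounds as a sequence of lemmas, which Section 4 combines into the main results. Section 5 lists open questions. An appendix states the standard facts (F1)--(F5) that we use.

\subsection{Symbols and Notation}

Logarithms are natural. The norm is Euclidean for vectors and uniform for functions on $X$. The section of first appearance is in parentheses.
\begin{align*}
X,\ K&=\text{sets containing the tracker and the hidden state (2.1)}\\
\varphi_t,\ v&=\text{flow of $\gamma$, and its speed per step (2.1)}\\
Y_{n+1}&=\text{measurement taken at $x_n$ (2.1)}\\
e_n,\ R_N&=\text{residual $\nm{h(x_n,y_n)}$, and the average of $e_0^2,\dots,e_{N-1}^2$ (2.1)}\\
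\sigma,\ S&=\text{noise level, and known bound on the size of the measurements (2.1)}\\
\lambda(y),\ T_0&=\text{zero of $h(\cdot,y)$, and observability time (2.1)}\\
H(\mu),\ H(y),\ \Htop&=\text{entropy of a measure, of an orbit, and of the flow (2.2)}\\
p_n^s,\ L(s)&=\text{forecast and description length of the strategy $s$ (2.3)}\\
\Gamma_N(s)&=\text{gain of the strategy $s$ (3.2)}
\end{align*}

\section{Preliminaries}

\subsection{The tracking problem}\label{sec:problem}

Let $\gamma$ be a Lipschitz vector field on $\R^{d'}$ with flow $\varphi_t$. Let $K$ be compact, with $\varphi_tK\subset K$ for $t\ge0$. The hidden state is $y_n=\varphi_{nv}y_0$, where $y_0\in K$ and $v>0$. Let $X\subset\R^d$ be compact and convex with nonempty interior. At time $n$ the tracker picks $x_n\in X$ and then sees
\[
Y_{n+1}=h(x_n,y_n)+M_{n+1}.
\]
A \emph{tracker} is any measurable way of choosing $x_n$ from $Y_1,\dots,Y_n$ and a random seed that is independent of $y_0$ and the noise. It is charged at the points where it measures:
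\[
e_n:=\nm{h(x_n,y_n)},\qquad R_N:=\frac1N\sum_{n<N}e_n^2 .
\]
For $h(x,y)=y-x$, the residual $e_n$ is the distance to the target. We use the following assumptions.

\begin{itemize}
\item[(A1)] The map $h:X\times K\to\R^d$ is continuous and inward pointing. That is, $\ip{h(x,y)}{u}\le0$ for every $y\in K$, $x\in\partial X$ and outward normal $u$ to $X$ at $x$.

\item[(A2)] The sequences $x_n$, $M_n$ are adapted to a filtration $(\F_n)$, and $\E[M_{n+1}|\F_n]=0$. There are constants $0<\sigma\le\varrho$ such that, for all unit vectors $u$,
\[
\E[\ip{u}{M_{n+1}}^2|\F_n]\le\sigma^2,\qquad \E[|\ip{u}{M_{n+1}}|^3|\F_n]\le\varrho^3 .
\]
A number $S\ge\varrho+\sup\nm{h}$ is known.

\item[(A3)] For each $y\in K$, the field $h(\cdot,y)$ has exactly one zero $\lambda(y)$ in $X$.

\item[(A4)] There is $T_0>0$ such that, for $y,y'\in K$, if $\lambda(\varphi_ty)=\lambda(\varphi_ty')$ for all $t\in[0,T_0]$, then $y=y'$.
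\end{itemize}

By \emph{Gaussian noise} we mean that the $M_n$ are i.i.d.\ $N(0,\sigma^2I)$ and independent of $y_0$. Then (A2) holds with $\varrho=1.2\sigma$. Assumption (A4) holds whenever $\lambda$ is injective. For generic smooth flows and observation maps on a compact manifold it follows from Takens' theorem \cite{Ta}.

Assumptions (A1) and (A3) do not imply stability. For example, take $d=2$, a large disc $X$, a continuous $\lambda$, and $h(x,y)=(1-\nm{u}^2)u+u^\perp$ with $u=x-\lambda(y)$. Both assumptions hold, and the zero is repelling.

Under (A1) and (A3), compactness shows that $\lambda$ is continuous and that for every $\rho>0$ there is $C_\rho>0$ with
\begin{equation}\label{dist}
\nm{x-\lambda(y)}\le\rho/2+C_\rho\nm{h(x,y)}^2\qquad(x\in X,\ y\in K).
\end{equation}

In Sections 2.3 and 3 we divide all measurements by $S$, so that $S=1$. Then $e_n\le1$, $\sigma\le1$, and
\begin{equation}\label{mom}
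\E[|\ip{u}{Y_{n+1}}|^3|\F_n]\le\nm{u}^3,\qquad \E[\nm{Y_{n+1}}^2|\F_n]\le d .
\end{equation}

\subsection{Entropy}

Let $T:K\to K$ preserve a probability measure $\nu$, and let $\cQ$ be a finite Borel partition. Write $\Ent_\nu(\cQ)$ for its Shannon entropy and $\cQ^k=\bigvee_{i<k}T^{-i}\cQ$. Recall that
\[
\KS_\nu(T,\cQ)=\lim_k\frac1k\Ent_\nu(\cQ^k)=\inf_k\frac1k\Ent_\nu(\cQ^k),\qquad \KS_\nu(T)=\sup_\cQ\KS_\nu(T,\cQ).
\]
For a flow invariant $\mu$, let $H(\mu):=\KS_\mu(\varphi_1)$ be its Kolmogorov--Sinai entropy. Let $\Htop$ be the topological entropy of $\varphi_1$ on $K$. It is finite because $\varphi_1$ is Lipschitz. The \emph{entropy of the orbit} of $y$ is
\[
H(y):=\sup\Big\{H(\mu):\ \mu\text{ is a weak limit point of }\frac1T\int_0^T\delta_{\varphi_ty}\,dt\text{ as }T\to\infty\Big\}.
\]
Always $H(y)\le\Htop$. If $\mu$ is ergodic for the flow, then $H(y)=H(\mu)$ for $\mu$-a.e.\ $y$, by the ergodic theorem.

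\subsection{The tracker}\label{sec:tracker}

The tracker keeps a population of gamblers, each of whom bets on the next measurement according to a forecast of the field. It moves to a point where the population as a whole cannot expect to profit.

\medskip\noindent\emph{Forecasts.} For $\alpha>0$ let $\Sh_\alpha u=(1-\alpha/\nm{u})_+u$, with $\Sh_\alpha0=0$. Fix a countable dense subset $\cP$ of $\{p\in C(X;\R^d):\nm{p}\le4\}$ that contains $0$ and is closed under $p\mapsto\Sh_\alpha\circ p$ for rational $\alpha$.

A \emph{rule} consists of an integer $\ell\ge0$, a dyadic grid on $\R^d$, and a map into $\cP$ from the $\ell$-tuples of grid cells that meet $X$. At time $n$ it returns the element assigned to the cells of $x_{n-\ell},\dots,x_{n-1}$, or $0$ if $n<\ell$. The elements of $\cP$ are the rules with $\ell=0$.

A \emph{word} is a finite sequence of rules. A \emph{dictionary} $q$ is a finitely supported rational probability distribution on the words of one common length. There are countably many dictionaries. Fix a positive probability distribution $\pi_0$ on them.

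\medskip\noindent\emph{Strategies.} A \emph{strategy} $s=(q,m,w_1,\dots,w_J)$ consists of a dictionary, a starting time $m\ge0$, and $J\ge1$ words from the support of $q$. From time $m$ on it applies the rules in $w_1w_2\cdots w_J$, one per step. Before and after that it returns $0$. Let $p^s_n\in\cP$ be what it returns at time $n$; this depends only on $x_0,\dots,x_{n-1}$. The weights
\[
\pi(s)=\frac{\pi_0(q)}{(m+1)(m+2)J(J+1)}\prod_{j=1}^Jq(w_j)
\]
sum to one. The \emph{description length} $L(s):=\log(1/\pi(s))$ satisfies
\begin{equation}\label{len}
L(s)\le\log\frac1{\pi_0(q)}+2\log(m+2)+2\log(J+1)+\sum_{j=1}^J\log\frac1{q(w_j)} .
\end{equation}

\medskip\noindent\emph{The iteration.} For $\nm{g}\le1/2$ and $Y\in\R^d$ put
\[
F(g,Y):=\max\{1+\ip{g}{Y},\tfrac12\}-\nm{g}^3\ \ge\ \tfrac38 .
\]
Each strategy starts with capital $W_0(s)=\pi(s)$. At time $n$ the tracker forms the field
\[
G_n(x)=\frac18\sum_sW_n(s)\,p^s_n(x)
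\]
and chooses a solution $x_n\in X$ of
\begin{equation}\label{fix}
x_n=\Pi_X\big(x_n+G_n(x_n)\big),
\end{equation}
where $\Pi_X$ is the Euclidean projection. After seeing $Y_{n+1}$ it sets
\begin{equation}\label{update}
W_{n+1}(s)=W_n(s)\,F\big(p^s_n(x_n)/8,\ Y_{n+1}\big).
\end{equation}
Since $F\le1+\nm{Y}/2$, the total capital $W_n:=\sum_sW_n(s)$ is finite. So the series for $G_n$ converges uniformly, $G_n$ is continuous, and (\ref{fix}) has a solution by Brouwer's theorem. We take the lexicographically smallest solution, which is a measurable choice. The construction uses only $X$ and $S$.

\section{Error bounds}

In Sections 3.2--3.5, $(x_n)$ is produced by (\ref{fix})--(\ref{update}), $y_0$ is fixed, and (A1) and (A2) are in force. We write $f_n:=h(x_n,y_n)=\E[Y_{n+1}|\F_n]$.

\subsection{Bounds for a single bet}

\begin{lem}\label{lem:bet}
Let $Y$ have mean $f$ and satisfy $\E|\ip{u}{Y}|^3\le\nm{u}^3$ for all $u$. For $\nm{g},\nm{g'}\le1/2$,
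\begin{align}
\E F(g,Y)&\le1+\ip{g}{f},\label{b1}\\
\E[1/F(g,Y)]&\le\exp\big(-\ip{g}{f}+4\nm{g}^2\big),\label{b2}\\
\E\log F(g,Y)&\ge\ip{g}{f}-\tfrac12\E\ip{g}{Y}^2-4\nm{g}^3,\label{b3}\\
|\log F(g,Y)-\log F(g',Y)|&\le3(1+\nm{Y})\nm{g-g'}.\label{b4}
\end{align}
\end{lem}

\begin{proof}
Let $t=\ip{g}{Y}$ and $\omega=\max\{1+t,1/2\}$. Checking the cases $t\ge-1/2$ and $t<-1/2$ gives
\[
\omega\le1+t+|t|^3,\qquad 1/\omega\le1-t+2t^2,\qquad \log\omega\ge t-t^2/2-|t|^3 .
\]
We have $\E|t|^3\le\nm{g}^3$ and $\E t^2\le\nm{g}^2$. The first inequality gives (\ref{b1}). Next,
$F\ge\omega(1-2\nm{g}^3)\ge\omega e^{-3\nm{g}^3}$, because $2\nm{g}^3\le1/4$. The second inequality and $3\nm{g}^3\le2\nm{g}^2$ now give (\ref{b2}), and the third gives (\ref{b3}). Finally, $F$ is Lipschitz in $g$ with constant $\nm{Y}+3/4$, and $F\ge3/8$. This gives (\ref{b4}).
\end{proof}

\subsection{Bound by description length}

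The \emph{gain} of a strategy measures how much of the residual its forecasts explain:
\[
\Gamma_N(s):=\sum_{n<N}\big(e_n^2-\nm{f_n-p^s_n(x_n)}^2\big).
\]

\begin{lem}\label{lem:oracle}
We have $\sup_nW_n<\infty$ a.s. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{oracle}
\Gamma_N(s)\le32\big(L(s)+\log(2/\delta)\big)\qquad\text{for all $N$ and all $s$.}
\end{equation}
In particular, a.s.\ there is a finite $C^*$ with $\Gamma_N(s)\le32L(s)+C^*$ for all $N$ and $s$.
\end{lem}

\begin{proof}
By (\ref{fix}), $G_n(x_n)$ is either zero or an outward normal to $X$ at $x_n$. So $\ip{G_n(x_n)}{f_n}\le0$ by (A1). By (\ref{mom}) and (\ref{b1}),
\[
\E[W_{n+1}|\F_n]\le W_n+\ip{G_n(x_n)}{f_n}\le W_n .
\]
For $g=p/8$ we have $\ip{g}{f}-4\nm{g}^2=(\nm{f}^2-\nm{f-p}^2)/16$. Hence (\ref{b2}) shows that
\[
Z_n:=\sum_s\frac{\pi(s)^2}{W_n(s)}\,e^{\Gamma_n(s)/16}
\]
is also a nonnegative supermartingale. Both $W_0$ and $Z_0$ equal one. By (F1), both processes are a.s.\ bounded, and with probability at least $1-\delta$ both stay below $2/\delta$. On that event, $\pi(s)^2e^{\Gamma_N(s)/16}\le W_NZ_N\le4/\delta^2$ for all $N$ and $s$.
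\end{proof}

The bound holds for all strategies simultaneously. We may therefore apply it to a strategy chosen in hindsight.

\subsection{Bound on the description length of an orbit}

The next lemma is deterministic.

\begin{lem}\label{lem:code}
Let $b:K\to C(X;\R^d)$ be continuous with $\sup_y\nm{b(y)}\le4$. Let $\alpha>0$ and $N_i\to\infty$. After passing to a subsequence, there are an integer $k$ and strategies $s_i$ with starting times $m_i<k$ such that
\[
\nm{p_n^{s_i}-b(y_n)}\le\alpha\quad(m_i\le n<N_i),\qquad \limsup_i\frac{L(s_i)}{N_i}\le vH(y_0)+\alpha .
\]
\end{lem}

\begin{proof}
Pass to a subsequence along which $\nu_i:=N_i^{-1}\sum_{n<N_i}\delta_{y_n}$ converges weakly to some $\nu$. This limit is $\varphi_v$-invariant. Put $\nu^t=(\varphi_t)_*\nu$ and $\mu=v^{-1}\int_0^v\nu^t\,dt$. Then $\mu$ is the limit of $(N_iv)^{-1}\int_0^{N_iv}\delta_{\varphi_ty_0}dt$, so $H(\mu)\le H(y_0)$.

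The map $\varphi_t$ is injective and commutes with $\varphi_v$, so $\KS_{\nu^t}(\varphi_v)=\KS_\nu(\varphi_v)$. Concavity of Shannon entropy gives $\KS_\mu(\varphi_v,\cQ)\ge v^{-1}\int_0^v\KS_{\nu^t}(\varphi_v,\cQ)\,dt$ for every finite partition $\cQ$. Let $\cQ$ increase with diameters tending to zero. By (F3) and monotone convergence,
\[
\KS_\nu(\varphi_v)\le\KS_\mu(\varphi_v)=vH(\mu)\le vH(y_0).
\]

Now choose a finite partition $\cQ$ whose cells have $\nu$-null boundaries and are so small that $b$ oscillates by at most $\alpha/2$ on each. To each cell attach an element of $\cP$ that is within $\alpha$ of $b$ throughout the cell. Form $\cQ^k$ with respect to $\varphi_v$, and choose $k$ so that
\[
\frac{\Ent_\nu(\cQ^k)+\log2}{k}\le vH(y_0)+\alpha .
\]
Each atom $A$ of $\cQ^k$ defines a word of length $k$. Give the atoms positive rational probabilities $q(A)\ge\nu(A)/2$. This defines a dictionary; if several atoms give the same word, add their probabilities.

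Let $c(y)=\log(1/q(A))$ for $y\in A$. The function $c$ is bounded and $\nu$-a.e.\ continuous, so
\[
\int c\,d\nu_i\to\int c\,d\nu\le\Ent_\nu(\cQ^k)+\log2 .
\]
For each $i$ there is a residue $m_i\in\{0,\dots,k-1\}$ such that the sum of $c(y_n)$ over $n<N_i$ with $n\equiv m_i \pmod k$ is at most $(N_i/k)\int c\,d\nu_i$. Let $s_i$ start at $m_i$ and use the words of the atoms that contain these $y_n$. Its forecasts are accurate to $\alpha$, and (\ref{len}) gives the bound on $L(s_i)$.
\end{proof}

\subsection{Bound on small residuals}

\begin{lem}\label{lem:small}
For every $v>0$ and $0<\tau<\sigma^4/20$, almost surely
\[
\limsup_N\frac1N\sum_{n<N}e_n^2\,\mathbf 1\{e_n\le\tau\}\le\frac{2\sigma^2vH(y_0)}{1-20\tau/\sigma^4}.
\]
\end{lem}

\begin{proof}
Let $\chi$ equal $1$ on $[0,\tau]$ and $0$ on $[2\tau,\infty)$, and be linear in between. Define
\[
b(y)(x)=8\sigma^{-2}\chi(\nm{h(x,y)})\,h(x,y),\qquad g_n=b(y_n)(x_n)/8,\qquad \xi_n=\log F(g_n,Y_{n+1}).
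\]
Then $\nm{b(y)}\le16\tau/\sigma^2\le4$. By (A2), $\E[\ip{g_n}{Y_{n+1}}^2|\F_n]\le\sigma^2\nm{g_n}^2+\ip{g_n}{f_n}^2$. Insert this in (\ref{b3}) and use $\chi^3\le\chi^2\le\chi$ to get
\begin{equation}\label{drift}
\E[\xi_n|\F_n]\ge\chi(e_n)\frac{e_n^2}{2\sigma^2}\Big(1-\frac{e_n^2}{\sigma^2}-\frac{8e_n}{\sigma^4}\Big)
\ge\Big(1-\frac{20\tau}{\sigma^4}\Big)\frac{e_n^2}{2\sigma^2}\mathbf 1\{e_n\le\tau\}.
\end{equation}
Since $F(0,Y)=1$, (\ref{b4}) gives $|\xi_n|\le\frac32(1+\nm{Y_{n+1}})$. By (\ref{mom}), (F2) and Lemma \ref{lem:oracle}, almost surely
\begin{equation}\label{lln}
\frac1N\sum_{n<N}\big(\xi_n-\E[\xi_n|\F_n]\big)\to0,\qquad \limsup_N\frac1N\sum_{n<N}\nm{Y_{n+1}}\le\sqrt d,\qquad W^*:=\sup_nW_n<\infty .
\end{equation}

Fix a sample point where (\ref{lln}) holds. Choose $N_i$ along which $N^{-1}\sum_{n<N}\xi_n$ tends to its upper limit, and apply Lemma \ref{lem:code} to $b$, $\alpha$ and $(N_i)$. Since $W_{N_i}(s_i)\le W^*$,
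\[
\sum_{m_i\le n<N_i}\log F\big(p_n^{s_i}(x_n)/8,Y_{n+1}\big)\le L(s_i)+\log W^* .
\]
By (\ref{b4}) it follows that
\[
\sum_{n<N_i}\xi_n\le\sum_{n<k}|\xi_n|+\alpha\sum_{n<N_i}(1+\nm{Y_{n+1}})+L(s_i)+\log W^* .
\]
Divide by $N_i$, let $i\to\infty$, and then let $\alpha\downarrow0$. This gives $\limsup_NN^{-1}\sum_{n<N}\xi_n\le vH(y_0)$. The claim follows from (\ref{drift}) and (\ref{lln}).
\end{proof}

\subsection{Bound on large residuals}

\begin{lem}\label{lem:large}
Assume also (A3) and (A4). For every $\tau>0$ there are $c,v_0>0$, not depending on $y_0$ or on the law of the noise, such that for $v\le v_0$, almost surely
\[
\limsup_N\frac1N\sum_{n<N}e_n^2\,\mathbf 1\{e_n>\tau\}\le e^{-c/v}.
\]
\end{lem}

\begin{proof}
We use shrunken forecasts, which never have negative gain when they are accurate. Precisely, if $\nm{f-u}\le\alpha$ and $p=\Sh_\alpha u$, then
\begin{equation}\label{shrink}
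\nm{f}^2-\nm{f-p}^2\ge(\nm{f}-2\alpha)_+^2 .
\end{equation}
Indeed, $\ip{p}{u}=\nm{p}(\nm{p}+\alpha)$. So the left side, which equals $2\ip{p}{f}-\nm{p}^2$, is at least $\nm{p}^2$. Also $\nm{p}\ge(\nm{f}-2\alpha)_+$.

Fix a rational $\alpha\in(0,\tau/4]$. Put $k=\lceil T_0/v\rceil$ and $z_n=\lambda(y_n)$.

\medskip\noindent\emph{Step 1: a rule that reads the field from the recent positions.}
There is $\rho>0$ such that, for all small $v$ and all $y,y'\in K$,
\begin{equation}\label{obs}
\frac1k\sum_{i<k}\nm{\lambda(\varphi_{iv}y)-\lambda(\varphi_{iv}y')}\le3\rho
\quad\Longrightarrow\quad
\nm{h(\cdot,\varphi_{kv}y)-h(\cdot,\varphi_{kv}y')}\le\alpha/2 .
\end{equation}
If not, take counterexamples with $\rho\to0$ and $v\to0$, and extract limits of $y$ and $y'$. The Riemann sums converge, so the two limit points have the same path of zeros on $[0,T_0]$. By (A4) they are equal. But their fields at time $T_0$ differ by at least $\alpha/2$, a contradiction.

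Take a dyadic grid with cells of diameter at most $\rho$, and define a rule $r$ with $\ell=k$ as follows. Given cells $Q_0,\dots,Q_{k-1}$, choose if possible $y'\in K$ with
\[
\frac1k\sum_{i<k}\operatorname{dist}\big(\lambda(\varphi_{iv}y'),Q_i\big)\le\rho .
\]
Choose $\hat p\in\cP$ within $\alpha/2$ of $h(\cdot,\varphi_{kv}y')$ and return $\Sh_\alpha\circ\hat p$. If there is no such $y'$, return $0$.

Suppose that at a time $n\ge k$,
\begin{equation}\label{close}
\frac1k\sum_{n-k\le i<n}\nm{x_i-z_i}\le\rho .
\end{equation}
Then $y_{n-k}$ is an admissible choice of $y'$, so some $y'$ is chosen. The pair $(y_{n-k},y')$ satisfies the hypothesis of (\ref{obs}), and hence $\nm{\hat p-h(\cdot,y_n)}\le\alpha$. By (\ref{shrink}), the rule $r$ gains at least $(e_n-2\alpha)_+^2$ at time $n$.

\medskip\noindent\emph{Step 2: bad blocks.}
Let $\zeta=\rho/(4C_\rho)$, with $C_\rho$ from (\ref{dist}). Divide time into consecutive blocks of length $k$. Call a block \emph{bad} if $\sum e_n^2>\zeta k$ on it. Call a block \emph{exceptional} if it is the first block, is bad, or follows a bad block. If $n$ lies in a block that is not exceptional, then $\sum_{n-k\le i<n}e_i^2\le2\zeta k$, and (\ref{dist}) gives (\ref{close}).

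\medskip\noindent\emph{Step 3: explicit words for exceptional blocks.}
Fix a rational $\alpha'\in(0,\alpha]$ with $16\alpha'^2\le\zeta$. By uniform continuity there is a finite set $K'\subset K$, whose size $A$ does not depend on $v$, with the following property. For each $y\in K$ there is $y'\in K'$ such that $\nm{h(\cdot,\varphi_ty)-h(\cdot,\varphi_ty')}\le\alpha'/2$ for all $t\le T_0$.

For $y'\in K'$ form the word $(\Sh_{\alpha'}\circ\hat p_i)_{i<k}$, where $\hat p_i\in\cP$ is within $\alpha'/2$ of $h(\cdot,\varphi_{iv}y')$. On any block, one of these $A$ explicit words gains at least $(e_n-2\alpha')_+^2$ at every time $n$, by (\ref{shrink}). Since $(e-2\alpha')_+^2\ge e^2/2-4\alpha'^2$, its total gain on a bad block is at least $\zeta k/4$.

\medskip\noindent\emph{Step 4: comparing gain with description length.}
Choose a rational $\theta$ between $e^{-\zeta k/1024}$ and $2e^{-\zeta k/1024}$. Take $v$ small enough that
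\[
k\ge1024,\qquad\theta\le1/2,\qquad 64\log(A/\theta)\le\zeta k/8 .
\]
Let $q$ give probability $1-\theta$ to the word $(r,\dots,r)$ and $\theta/A$ to each explicit word, adding probabilities if words coincide.

Consider the first $J$ blocks, and let $B$ of them be bad. Let $s$ be the strategy that starts at time $0$, uses the appropriate explicit word on each exceptional block, and uses $(r,\dots,r)$ on the others. Put $\Gamma=\Gamma_{Jk}(s)$. Every step has nonnegative gain, so Steps 1--3 give
\begin{equation}\label{gains}
\Gamma\ge\sum_{n<Jk}(e_n-2\alpha)_+^2\qquad\text{and}\qquad\Gamma\ge\zeta kB/4 .
\end{equation}
At most $1+2B$ blocks are exceptional, and $\log\frac1{1-\theta}\le2\theta$. By Lemma \ref{lem:oracle} and (\ref{len}), almost surely as $J\to\infty$,
\[
\Gamma\le64\theta J+64B\log(A/\theta)+O(\log J).
\]
The middle term is at most $\zeta kB/8$, which is at most $\Gamma/2$ by (\ref{gains}). Therefore $\Gamma\le128\theta J+O(\log J)$.

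Finally, $e^2\mathbf 1\{e>\tau\}\le4(e-2\alpha)_+^2$. By (\ref{gains}), the upper limit in the lemma is at most $512\theta/k\le e^{-\zeta k/1024}$. Take $c=\zeta T_0/1024$.
\end{proof}

\subsection{Lower bound for an arbitrary tracker}

\begin{lem}\label{lem:lower}
Assume (A1), (A3), (A4) and Gaussian noise. Let $\mu$ be ergodic for the flow, let $H=H(\mu)>0$, and let $0<\zeta<H/4$. There is $v_1>0$ such that for $v\le v_1$, for every tracker and for $\mu$-a.e.\ $y_0$,
\[
\liminf_NR_N\ge2\sigma^2v(H-4\zeta)\quad\text{a.s.}
\]
\end{lem}

\begin{proof}
\emph{Step 1: a fixed sequence of positions follows few orbits.}
By (F4), choose $t_0\ge T_0$ such that $T=\varphi_{t_0}$ is ergodic for $\mu$. By (F3), choose a partition $\cQ=\{Q_1,\dots,Q_A\}$ with $\KS_\mu(T,\cQ)>t_0(H-\zeta)$. The \emph{name} of $y$ is the list of cells that contain $y,Ty,\dots,T^{J-1}y$.

Choose $\kappa\in(0,1/6)$ so small that, for every $J$, at most $e^{Jt_0\zeta}$ names lie within Hamming distance $3\kappa J$ of a given name. This is possible because that number is at most
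\[
\exp\Big(J\big[3\kappa\log\tfrac{A}{3\kappa}+(1-3\kappa)\log\tfrac1{1-3\kappa}\big]\Big).
\]
Choose compact sets $Q_a'\subset Q_a$ whose union $Q'$ has measure greater than $1-\kappa$. Distinct sets $Q'_a$ are at positive distance from one another. By (A4) and compactness there is $\rho_0>0$ such that
\begin{equation}\label{sep}
\int_0^{T_0}\nm{\lambda(\varphi_ty)-\lambda(\varphi_ty')}\,dt\ge\rho_0\qquad(y\in Q'_a,\ y'\in Q'_{a'},\ a\ne a').
\end{equation}
Let $\Omega_J$ be the set of $y$ with the following two properties:
\begin{itemize}
\item the atom of $\cQ^J$ that contains $y$ has measure at most $e^{-Jt_0(H-\zeta)}$;
\item $T^jy\notin Q'$ for at most $\kappa J$ indices $j<J$.
\end{itemize}
By (F5) and the ergodic theorem, $\mu$-a.e.\ $y$ lies in $\Omega_J$ for all large $J$.

Put $\rho=\kappa\rho_0/(8t_0)$. Choose $v_1$ so that $\nm{\lambda(\varphi_ty)-\lambda(y)}\le\rho$ for all $t\le v_1$ and $y\in K$, and so that $2\sigma^2v_1HC_\rho\le\rho/2$. Let $v\le v_1$, and let $N$ be large enough that $J:=\lfloor Nv/t_0\rfloor\ge1$. For $\mathbf x\in X^N$ define
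\[
D_N(\mathbf x):=\Big\{y\in\Omega_J:\ \frac1N\sum_{n<N}\nm{x_n-\lambda(\varphi_{nv}y)}\le\rho\Big\}.
\]
If $y,y'\in D_N(\mathbf x)$, then
\[
\int_0^{Nv}\nm{\lambda(\varphi_ty)-\lambda(\varphi_ty')}\,dt\le4\rho Nv\le8\rho Jt_0=\kappa\rho_0J .
\]
The intervals $[jt_0,jt_0+T_0)$, $j<J$, are disjoint and lie in $[0,Nv]$. By (\ref{sep}), the names of $y$ and $y'$ differ at no more than $\kappa J$ of the indices at which both orbits are in $Q'$. So they differ at no more than $3\kappa J$ indices in all. Hence $D_N(\mathbf x)$ meets at most $e^{Jt_0\zeta}$ atoms, and
\begin{equation}\label{ball}
\mu(D_N(\mathbf x))\le e^{-Jt_0(H-2\zeta)}\le e^{t_0H}e^{-Nv(H-2\zeta)}\qquad\text{for every }\mathbf x .
\end{equation}

\medskip\noindent\emph{Step 2: small residuals reveal little information.}
Let $\Prob$ be the joint law of $y_0\sim\mu$, the seed and the measurements. Let $\Prob_*$ be the law under which $y_0$ and the seed are as before, but the $Y_n$ are i.i.d.\ $N(0,\sigma^2I)$ and independent of both. Under either law, $x_n$ is the same function of the seed and $Y_1,\dots,Y_n$. Thus $\mathbf x=(x_0,\dots,x_{N-1})$ is independent of $y_0$ under $\Prob_*$.

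With $f_n=h(x_n,y_n)$, the likelihood ratio $\Lambda_N$ of $\Prob$ to $\Prob_*$ up to time $N$ satisfies
\[
\log\Lambda_N=\frac1{\sigma^2}\sum_{n<N}\Big(\ip{f_n}{Y_{n+1}}-\frac{e_n^2}2\Big)=\frac{NR_N}{2\sigma^2}+\frac1{\sigma^2}\sum_{n<N}\ip{f_n}{M_{n+1}} .
\]
By (F2), the last sum is $o(N)$, $\Prob$-a.s. Consider the events
\[
\mathcal E_N=\{y_0\in D_N(\mathbf x),\ \log\Lambda_N\le Nv(H-3\zeta)\}.
\]
By (\ref{ball}),
\[
\Prob(\mathcal E_N)=\E_*[\Lambda_N\mathbf 1_{\mathcal E_N}]\le e^{Nv(H-3\zeta)}\,\Prob_*\big(y_0\in D_N(\mathbf x)\big)\le e^{t_0H}e^{-Nv\zeta}.
\]
So $\Prob$-a.s.\ only finitely many $\mathcal E_N$ occur.

On the other hand, $\Prob$-a.s., every sufficiently large $N$ with $R_N<2\sigma^2v(H-4\zeta)$ makes $\mathcal E_N$ occur. Indeed, for such $N$ we have $y_0\in\Omega_J$, the average distance from $x_n$ to $\lambda(y_n)$ is at most $\rho/2+C_\rho R_N\le\rho$ by (\ref{dist}), and $\log\Lambda_N\le Nv(H-4\zeta)+o(N)$. Hence there are only finitely many such $N$. Fubini's theorem completes the proof.
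\end{proof}

\section{Main result}

We now return to the original units, with a general $S$.

\begin{thm}[Entropy law]\label{thm:main}
Assume (A1)--(A4) and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] There are $c,v_0>0$ such that, for every $v\le v_0$ and every $y_0\in K$, the tracker (\ref{fix})--(\ref{update}) satisfies
\[
\limsup_NR_N\le(2+\eta)\,\sigma^2vH(y_0)+S^2e^{-c/v}\quad\text{a.s.}
\]
The constants do not depend on $y_0$, and depend on the noise only through $\sigma$ and $S$.
\item[(b)] Let the noise be Gaussian and let $\mu$ be ergodic for the flow. There is $v_1>0$ such that, for every $v\le v_1$, every tracker and $\mu$-a.e.\ $y_0$,
\[
\liminf_NR_N\ge(2-\eta)\,\sigma^2vH(\mu)\quad\text{a.s.}
\]
Here the tracker may depend on $h$, $\gamma$, $v$, $\sigma$ and $\mu$.
\end{enumerate}
\end{thm}

\begin{proof}
Normalize so that $S=1$. For (a), choose $\tau\in(0,\sigma^4/20)$ with $2/(1-20\tau/\sigma^4)\le2+\eta$, and add the bounds of Lemmas \ref{lem:small} and \ref{lem:large}. Part (b) is trivial if $H(\mu)=0$. Otherwise apply Lemma \ref{lem:lower} with $\zeta=\eta H(\mu)/8$.
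\end{proof}

\begin{thm}[Arbitrary speed]\label{thm:all}
Assume only (A1) and (A2). For every $v>0$ and $y_0\in K$, the tracker (\ref{fix})--(\ref{update}) has the following properties.
\begin{enumerate}
\item[(a)] Almost surely, $\limsup_NR_N\le32S^2vH(y_0)$.
\item[(b)] For every $\eta>0$ there is $C$, not depending on $y_0$, $\delta$ or the law of the noise, such that with probability at least $1-\delta$, for all $m\ge0$ and $N\ge1$,
\[
\sum_{n=m}^{m+N-1}e_n^2\le(32S^2v\Htop+\eta)N+C+64S^2\log\big((m+2)(N+1)\big)+32S^2\log\frac2\delta .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Normalize so that $S=1$.

(a) Fix a sample point at which $C^*$ in Lemma \ref{lem:oracle} is finite. Choose $N_i$ along which $R_N$ tends to its upper limit. Apply Lemma \ref{lem:code} with $b(y)=h(\cdot,y)$. Then
\[
N_iR_{N_i}\le k+\alpha^2N_i+\Gamma_{N_i}(s_i)\le k+\alpha^2N_i+32L(s_i)+C^* .
\]
Divide by $N_i$, let $i\to\infty$, and then let $\alpha\downarrow0$.

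(b) Let $\alpha>0$. By (F3), there are $k$ and a set $K'\subset K$ with at most $e^{k(v\Htop+\alpha)}$ points such that each $y\in K$ has some $y'\in K'$ with $\nm{h(\cdot,\varphi_{iv}y)-h(\cdot,\varphi_{iv}y')}\le\alpha/2$ for $i<k$. Approximate the $k$ fields of each $y'$ to within $\alpha/2$ by elements of $\cP$. Let $q$ be uniform on the resulting words.

Given $m$ and $N$, some strategy $s$ with dictionary $q$, starting time $m$ and $\lceil N/k\rceil$ words forecasts the field to within $\alpha$ at the times $m,\dots,m+N-1$. It has zero gain before time $m$. Thus the sum in (b) is at most $\alpha^2N+\Gamma_{m+N}(s)$. By (\ref{len}),
\[
L(s)\le\log\frac1{\pi_0(q)}+2\log\big((m+2)(N+1)\big)+(N+k)(v\Htop+\alpha).
\]
Apply (\ref{oracle}) and choose $\alpha$ with $\alpha^2+32\alpha\le\eta$.
\end{proof}

For the error at individual times we use the \emph{restarted tracker}. At each time $n\ge1$, independently with probability $1/(n+1)$, it discards its past and starts (\ref{fix})--(\ref{update}) afresh.

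\begin{cor}\label{cor:value}
Assume (A1)--(A4) and Gaussian noise. The infima below are over all trackers, and $o(1)$ refers to $v\downarrow0$.
\begin{enumerate}
\item[(a)] The minimax error is
\[
\inf\ \sup_{y_0\in K}\E\Big[\limsup_NR_N\Big]=(2+o(1))\,\sigma^2v\Htop ,
\]
and the tracker (\ref{fix})--(\ref{update}) attains the right side.
\item[(b)] If $y_0$ is drawn from a measure $\mu$ that is ergodic for the flow, then
\[
\inf\ \limsup_{n}\E\nm{h(x_n,y_n)}^2=(2+o(1))\,\sigma^2vH(\mu),
\]
and the restarted tracker attains the right side.
\item[(c)] For such a $\mu$ and all sufficiently small $v$, some tracker achieves $R_N\to0$ a.s.\ for $\mu$-a.e.\ $y_0$ if and only if $H(\mu)=0$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) If $\Htop=0$, use Theorem \ref{thm:all}(a). Otherwise the upper bound is Theorem \ref{thm:main}(a). For the lower bound, apply Theorem \ref{thm:main}(b) to an ergodic $\mu$ with $H(\mu)$ close to $\Htop$, which exists by (F3).

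(b) For any tracker, Fatou's lemma gives
\[
\limsup_n\E e_n^2\ge\liminf_N\E R_N\ge\E\big[\liminf_NR_N\big].
\]
So the lower bound follows from Theorem \ref{thm:main}(b).

For the restarted tracker, the last start up to time $n$ is at time $m$ with probability
\[
\frac1{m+1}\prod_{i=m+1}^n\frac i{i+1}=\frac1{n+1},\qquad 0\le m\le n .
\]
Since $y_m\sim\mu$ and the noise is i.i.d., a run started at time $m$ has the same law as a run started at time $0$. Therefore $\E e_n^2$ for the restarted tracker equals $\E R_{n+1}$ for the original one. As $R_N\le S^2$, we have $\limsup_N\E R_N\le\E[\limsup_NR_N]$. Now use Theorem \ref{thm:main}(a) if $H(\mu)>0$, and Theorem \ref{thm:all}(a) if $H(\mu)=0$.

(c) This follows from Theorem \ref{thm:all}(a) and Theorem \ref{thm:main}(b).
\end{proof}

\noindent\textbf{Remarks}: 1. Suppose $\beta_1\nm{x-\lambda(y)}\le\nm{h(x,y)}\le\beta_2\nm{x-\lambda(y)}$ on $X\times K$, with $\beta_1>0$. In the setting of Corollary \ref{cor:value}(b), the optimal value of $\limsup_n\E\nm{x_n-\lambda(y_n)}^2$ then lies between $(2+o(1))\sigma^2vH(\mu)/\beta_2^2$ and $(2+o(1))\sigma^2vH(\mu)/\beta_1^2$. This is the error studied in \cite{KBS}. For a chaotic target its optimal order is thus $v$, in place of $v^{2/3}$.

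\medskip\noindent
2. For an SRB measure of a $C^2$ flow, $H(\mu)$ is the sum of the positive Lyapunov exponents \cite{LS}. At the other extreme, the entropy vanishes for periodic and quasi-periodic motion. It also vanishes for every planar flow, by the Poincar\'e--Bendixson theorem and (F3). For these targets Theorem \ref{thm:all}(a) gives $R_N\to0$ at any speed. So the separation of time scales that (\ref{SA}) needs is not required by the tracking problem itself.

\medskip\noindent
3. The model in \cite{KBS} includes a further error $\varepsilon_{n+1}$ in each measurement, with $\nm{\varepsilon_{n+1}}\le\varepsilon^*$. Suppose that $S\ge\varrho+\sup\nm{h}+\varepsilon^*$, and that (A1) holds with the margin $\ip{h(x,y)}{u}\le-\varepsilon^*\nm{u}$. Then Lemma \ref{lem:oracle} holds with $f_n$ replaced by $\E[Y_{n+1}|\F_n]$ and $e_n$ by its norm. The proof of Theorem \ref{thm:all}(a) gives, almost surely,
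\[
\limsup_NR_N^{1/2}\le2\varepsilon^*+S\sqrt{32vH(y_0)} .
\]

\section{Conclusion and Future Work}

For an inward pointing field with a unique and observable zero, measured in Gaussian noise, the optimal long run mean square residual is asymptotic to $2\sigma^2vH$ as $v\downarrow0$. One tracker attains it without a model of the field or of the target.

Three questions remain. The first is how long the transient must last for a smooth unknown $\gamma$, and whether an efficient recursion can reach the same value. The second is the exact constant when (A4) fails, so that the field can vary in ways that the path of its zero does not reveal. The third concerns i.i.d.\ noise with a smooth non-Gaussian density. Our upper bound still applies there, but we expect the inverse Fisher information to replace $\sigma^2$ in the optimal constant.

\section*{Appendix: Standard facts}

Facts (F1) and (F2) are in \cite{HH}. For the entropy theory of maps in (F3) and for (F5), see \cite{Wa,Pe}. Every measure invariant under some $\varphi_t$, $t>0$, is carried by $\bigcap_{t\ge0}\varphi_tK$, where the flow is invertible.

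\begin{itemize}
\item[(F1)] (Ville.) If $Z_n$ is a nonnegative supermartingale with $Z_0=1$, then $\Prob(\sup_nZ_n\ge u)\le1/u$ for all $u>0$.

\item[(F2)] If $U_n$ is a martingale difference sequence with $\sup_n\E U_n^2<\infty$, then $N^{-1}\sum_{n\le N}U_n\to0$ a.s.

\item[(F3)] If finite Borel partitions $\cQ_j$ of $K$ increase and their diameters tend to zero, then $\KS_\nu(T,\cQ_j)\uparrow\KS_\nu(T)$. For a flow invariant $\mu$ and $t>0$, $\KS_\mu(\varphi_t)=tH(\mu)$ \cite{Ab}. The topological entropy of $\varphi_t$ is $t\Htop$. In particular, for every $\alpha,\rho>0$ and all large $k$, there is a set of at most $e^{k(t\Htop+\alpha)}$ points such that every point of $K$ stays within $\rho$ of one of them for $k$ iterates of $\varphi_t$. By the variational principle, $\Htop$ is the supremum of $H(\mu)$ over flow invariant measures, and also over ergodic ones.

\item[(F4)] If $\mu$ is ergodic for the flow, then it is ergodic for $\varphi_t$ for all but countably many $t$ \cite{PS}.

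\item[(F5)] (Shannon--McMillan--Breiman.) Let $T$ be ergodic for $\mu$, let $\cQ$ be a finite partition, and let $\cQ^J(y)$ be the atom of $\cQ^J$ that contains $y$. Then $-J^{-1}\log\mu(\cQ^J(y))\to\KS_\mu(T,\cQ)$ for $\mu$-a.e.\ $y$.
\end{itemize}

\end{document}
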